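# Minimax Information Loss of Supervised Quantizers for Smooth Posteriors: Codewords, Dimensions, Parameters, and Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much class information a learned quantizer must lose. The features lie in a $d$-dimensional cube and have a density bounded above and below. There are $m+1$ classes, with $m<d$, and the posterior is Hölder smooth of order $s\ge1$ and bounded away from zero. For unrestricted quantizers with $C$ cells learned from $N$ labeled examples, we find the minimax loss up to constants. As $C$ grows, it decreases, stalls at the error of posterior estimation, and then decreases again. For nearest-neighbor encoding in the best $p$-dimensional embedding with $W$ trainable parameters, where $p$ exceeds a constant, we find the minimax loss up to a power of $\log C$. The price of the nearest-neighbor constraint depends on $C$ and $p$ only through their product, and training the embedding does not help until it has about enough parameters to represent the posterior by itself. We obtain a similar law for polynomial cell boundaries of degree at least $s-1$. For a known posterior, Gauss mixture quantizers have a better worst-case exponent than all quantizers with convex cells if and only if $s>2$.**

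***Index Terms*—Quantization, information loss, sufficient statistics, minimax rates, nearest-neighbor encoding, Gauss mixtures.**

## I. Introduction

A quantizer used for recognition replaces a feature vector $X$ by an index $K$, which should say nearly as much about the class label $Y$ as $X$ does. Lazebnik and Raginsky [12] proposed to learn nearest-neighbor codebooks for this purpose by minimizing the *information loss*
$$\Lambda(K)=I(X;Y)-I(K;Y).$$
In their experiments, supervised codebooks beat $k$-means, but the advantage shrank for large codebooks. They also suggested that cells with curved boundaries, such as those of a Gauss mixture quantizer, might do better than convex ones.

Both observations lead to one question: how small can the loss be, given the number of codewords, the form of the encoder, and the number of labeled examples? The question also covers encoders that map $X$ into an embedding space, fixed or trained, before searching for the nearest codeword.

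We answer it for Hölder smooth posteriors bounded away from zero, under the assumptions of Section III-A. Let $d_s=m+(d-m)/s$. Suppose there are $C$ codewords, $N$ examples, and an embedding with $W$ trainable parameters whose dimension $p$ exceeds a constant. Up to a power of $\log C$ in the middle term, the minimax loss is of order
$$
C^{-2/m}+\min\Big\{(Cp)^{-2/d_s},\,W^{-2s/d}\Big\}+\min\Big\{N^{-\frac{2s}{2s+d}},\,\big(CN^{\frac{(s-1)(d-m)}{2s+d}}\big)^{-2/d}\Big\}. \tag{1}
$$

The first term is the cost of quantizing the posterior itself. The second is the price of nearest-neighbor encoding. It exceeds what a global count of parameters suggests, because a codeword only helps near one value of the posterior. The third is the price of learning. It can be far below the error of estimating the posterior, because small cells only need to be oriented correctly.

Section II reviews related work, and Section III defines the problem and states the results. Sections IV and V prove the upper and lower bounds. Section VI treats Euclidean distortion, and Section VII discusses what is left unresolved. Two standard estimates are proved in the appendices.

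## II. Previous Work

High-resolution theory [9] gives squared Euclidean distortion of order $C^{-2/d}$. Gupta and Hero [10] and Villard and Bianchi [16] analyze the loss in detection performance at this same rate. At the other extreme, an encoder that knows the posterior and has no structural constraint loses $O(C^{-2/m})$ information. Kartowsky and Tal [11] prove this even without a lower bound on the class probabilities.

The closest earlier results come from approximation theory. Davydov [3], extending planar work of Kochurov, showed that piecewise constants on $C$ convex cells approximate a twice differentiable scalar function with squared error $O(C^{-4/(d+1)})$, and that this order is a saturation order. See [4] for extensions and history. The construction cuts the domain into cubes and slices each cube along the level sets of a linear approximation. Lemma 2(a) below adapts this idea, and our bound for convex cells is a vector-valued version of that theory. Those papers do not treat curved cells, embeddings, or sampling.

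On the statistical side, the deviation bound of [12] and the rates of Lexa [13] compare a learned quantizer with an optimal one of the same size. We study the total loss as all the resources vary. The rate $N^{-2s/(2s+d)}$ for estimating the posterior is classical [14].

We use three other known ideas: a hypercube prior in the style of Assouad, the neighborliness of the moment curve [6], and the counting of sign patterns to bound approximation error from below [17], [18]. Counting over the whole codebook only gives the term $(Cp)^{-2s/d}$, up to logarithms. The sharp exponent comes from a randomly shifted test grid on which most codewords are irrelevant.

## III. The Approach

### A. Background: Information Loss as a Quadratic Error

Fix integers $1\le m<d$ and a real $s\ge1$. Put
$$n=d-m,\qquad q=\lceil s\rceil-1,\qquad \nu=\binom{d+q}{d},\qquad d_t=m+\frac nt .$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,m,s$.

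Let $\mathcal H$ be the set of maps $g:[0,1]^d\to\mathbb R^m$ whose components have derivatives up to order $q$ bounded by 1, with the derivatives of order $q$ being $(s-q)$-Hölder with constant 1. Such maps are $O(1)$-Lipschitz.

The label takes values in $\{0,\dots,m\}$. Write $P_x$ for its distribution given $X=x$, and $\eta(x)=(P_x(1),\dots,P_x(m))$. The class $\mathcal P_s$ consists of the joint distributions such that

- $X$ has a density on $[0,1]^d$ with values in $[1/2,2]$;
- $\eta\in\mathcal H$;
- $P_x(y)\ge 1/(2m+2)$ for all $x,y$.

**Lemma 1.** *For every distribution in $\mathcal P_s$ and every quantizer $K$,*
$$\Lambda(K)\asymp\min_{c_1,\dots,c_C\in\mathbb R^m}\mathbb E|\eta(X)-c_K|^2 .$$

*Proof.* We have $\Lambda(K)=\mathbb E D(P_X\|\pi_K)$, where $\pi_k=\mathbb E[P_X\mid K=k]$. The entries of $\pi_k$ are at least $1/(2m+2)$. By Pinsker's inequality and the bound $D\le\chi^2$, the divergence is comparable to $|\eta(X)-\mathbb E[\eta(X)\mid K]|^2$. Conditional means minimize squared error. ∎

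For a class $\mathcal Q$ of quantizers with at most $C$ cells, define the *minimax loss*
$$R(\mathcal Q)=\inf_{\hat K}\ \sup_{P\in\mathcal P_s}\mathbb E\,\Lambda(\hat K).$$
The infimum is over possibly randomized rules that select a member of $\mathcal Q$ from $N\ge1$ independent labeled examples. We write $N=\infty$ when the posterior is known. Note that $\Lambda$ depends only on the partition. The learner is not asked to estimate the posteriors of the cells.

### B. Classes of Encoders

Let $F$ be a linear space of measurable functions. A *score encoder* over $F$ has the form $K(x)=\arg\max_k f_k(x)$ with $f_1,\dots,f_C\in F$. Ties always go to the least index.

When $F$ consists of the polynomials of degree at most $r$, we denote the minimax loss by $R_r$. The case $r=1$ is nearest-neighbor encoding with an additive offset for each codeword. Its cells are convex, and it includes the Voronoi quantizers of [12]. The case $r=2$ gives the cells of Gauss mixture quantizers [1]. Indeed, after a large multiple of $|x|^2$ is subtracted from all scores, each is the logarithm of a weighted Gaussian density.

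Given a measurable *embedding* $\phi:[0,1]^d\to\mathbb R^p$, a *nearest-neighbor encoder* has the form $K(x)=\arg\min_k|\phi(x)-z_k|$. It is a score encoder over a space of dimension at most $p+1$.

Conversely, score encoders over a space of dimension $p$ are nearest-neighbor encoders in $\mathbb R^{p+1}$. To see this, write $f_k=\langle a_k,\phi\rangle$, embed $x$ as $(\phi(x),0)$, and take $z_k=(a_k,\sqrt{T-|a_k|^2})$ with $T$ large.

Embeddings may also be trained. We say that a family $\{\phi_w:w\in\mathbb R^W\}$ has *size* $W\ge1$ if it has the following property. For any $B$ inputs, $\mathbb R^W$ can be split into at most $(2BW)^W$ sets, on each of which the embeddings of these inputs are polynomials in $w$ of degree at most $W$.

A fixed embedding has size 1, and a family that is linear in $W$ parameters has size $W$. ReLU networks with $W'$ weights and $L$ layers have size $O(W'L)$, after adding unused parameters, by the layerwise partition of parameter space in [2].

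Let $R_{p,W}$ be the infimum of the minimax loss over all families of size $W$ with values in $\mathbb R^p$. The family is chosen in advance, and the learner selects $w$ and the codebook. Finally, let $R_{\rm all}$ and $R_{\rm cvx}$ be the minimax losses over all measurable quantizers and over all quantizers with convex cells.

### C. Main Results

Throughout, $C\ge2$. Let $\beta=(s-1)n/(2s+d)$ and
$$U=C^{-2/m}+\min\big\{N^{-2s/(2s+d)},\,(CN^\beta)^{-2/d}\big\}, \tag{2}$$
with $U=C^{-2/m}$ when $N=\infty$.

**Theorem 1 (unrestricted quantizers).** $R_{\rm all}\asymp U$.

**Theorem 2 (embeddings).** *Let $A=\min\{(Cp)^{-2/d_s},W^{-2s/d}\}$. If $p\ge m+3\nu$, then*
$$U+(\log C)^{-2s/d}A\ \lesssim\ R_{p,W}\ \lesssim\ U+A .$$
*The lower bound holds for every $p\ge1$.*

**Theorem 3 (polynomial boundaries).** *Let $r\ge1$ and $s'=\min\{s,r+1\}$. Then*
$$U+(Cr^n\log C)^{-2/d_s}\ \lesssim\ R_r\ \lesssim\ U+(Cr^n)^{-2/d_{s'}} .$$
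*In particular, the bounds match up to the logarithm when $r\ge s-1$. If $s\ge2$, then*
$$R_1\asymp R_{\rm cvx}\asymp U+C^{-4/(d+m)} .$$

At the point where the constraint on the encoder stops mattering, the logarithm disappears.

**Theorem 4 (thresholds).** *Let $N=\infty$ and $C\to\infty$. Fixed embeddings of dimension $p=p(C)$ can attain worst-case loss $O(C^{-2/m})$ if and only if $p=\Omega(C^{n/(sm)})$. Polynomial scores of degree $r=r(C)$ can attain it if and only if $r=\Omega(C^{1/(sm)})$. In each statement, the constants in $O$ and $\Omega$ may depend on one another.*

We note three consequences.

*The value of labels.* Theorem 1 has three regimes.

| Codebook size | Order of $R_{\rm all}$ |
|---|---|
| $C\le N^{sm/(2s+d)}$ | $C^{-2/m}$ |
| $N^{sm/(2s+d)}\le C\le N^{(sm+n)/(2s+d)}$ | $N^{-2s/(2s+d)}$ |
| $C\ge N^{(sm+n)/(2s+d)}$ | $(CN^\beta)^{-2/d}$ |

In the middle regime, polynomially many extra codewords gain only a constant factor. In the last regime the exponent of $C$ is that of an unsupervised grid, and supervision saves $\beta\log_2N+O(1)$ bits per index. There, polynomial scores of degree $\max\{1,q\}$ are optimal up to constants among all encoders.

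*The value of curved boundaries.* Let $N=\infty$. If $s\le2$, affine scores attain $C^{-2/d_s}$, and no fixed embedding of bounded dimension improves this exponent. If $s>2$, convex cells are limited to $C^{-2/d_2}$, while Gauss mixture quantizers attain the strictly better rate $C^{-2/d_{\min\{s,3\}}}$.

*The value of dimension.* While the term $(Cp)^{-2/d_s}$ dominates, doubling $p$ is worth one bit of the index, up to the logarithmic factor. To reach loss $O(\epsilon^2)$ with $O(\epsilon^{-m})$ codewords, the best fixed embedding needs dimension of order $\epsilon^{-n/s}$. Polynomial features need dimension of order $\epsilon^{-d/s}$.

The lower bounds also apply to soft assignments with weights proportional to $e^{f_k(x)}$, as used in [12]. Such an encoder equals $\arg\max_k(f_k(x)+G_k)$ for independent Gumbel variables $G_k$, and $I(K;Y)\le I(K;Y\mid G)$. It is therefore no better than a randomly chosen hard encoder with offsets, and offsets cost one embedding coordinate.

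## IV. Constructing the Codebooks

### A. Quantizing a Given Function

Let $g\in\mathcal H$ and $0<\epsilon\le1$. Divide the cube into boxes $b$ of side $\delta\ge\epsilon/2$, with centers $x_b$. Suppose that for each box we have a polynomial map $P_b$ satisfying
$$|P_b-g|\lesssim\epsilon\quad\text{on } b. \tag{3}$$

**Lemma 2.** *The following encoders exist.*

*(a) If the $P_b$ have degree at most $r$, where $r\ge1$, there is a score encoder of degree $r$ with $O(\delta^{-n}\epsilon^{-m})$ codewords, indexed by pairs $(b,c)$. Outside a set of volume $\epsilon^2$, the codeword of $x$ satisfies $x\in b$ and $|g(x)-c|\lesssim\epsilon$.*

*(b) Let the $P_b$ have degree at most $q$, and let $\ell\ge1$ be an integer. There is a score encoder with $O(\epsilon^{-m}+\delta^{-n}\epsilon^{-m}/\ell)$ codewords, over a space of dimension at most $(2\ell+1)\nu$ that does not depend on $g$. Its codewords are indexed by pairs $(S,c)$, where $S$ is a set of at most $\ell$ boxes. Every $x$ with codeword $(S,c)$ lies in a box of $S$ and satisfies $|g(x)-c|\lesssim\epsilon$.*

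*(c) Let the $P_b$ have degree at most $q$. There is a family of embeddings into $\mathbb R^m$, of size $O(\delta^{-d})$ and independent of $g$, for which some member and some $O(\epsilon^{-m})$ codewords give $|g(x)-z_{K(x)}|\lesssim\epsilon$ for all $x$.*

*Proof.* Let $Z_b$ be the set of points of the lattice $\epsilon\mathbb Z^m$ that are nearest to $P_b(x)$ for some $x\in b$. Since $g$ is bounded and Lipschitz, (3) shows that these points are bounded and that
$$|Z_b|\lesssim(\delta/\epsilon)^m,\qquad \sum_b|Z_b|\lesssim\delta^{-n}\epsilon^{-m},\qquad\Big|\bigcup_bZ_b\Big|\lesssim\epsilon^{-m}.$$
Put $f_{b,c}(x)=2\langle c,P_b(x)\rangle-|c|^2$. For $x\in b$, a maximizer of $f_{b,c}(x)$ over $c\in Z_b$ is a lattice point nearest to $P_b(x)$, so it is within $O(\epsilon)$ of $g(x)$.

(a) For $c\in Z_b$, use the score
$$f_{b,c}(x)+T\big(2\langle x_b,x\rangle-|x_b|^2\big).$$
A point in the interior of a box is strictly closest to that box's center. Its winning codeword therefore belongs to its own box for all large $T$. By dominated convergence, the set where this fails has volume at most $\epsilon^2$ for some finite $T$.

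(b) Identify the boxes with distinct integers, and let $\xi(x)$ be the box containing $x$. Take the space spanned by $\xi(x)^ix^\alpha$ with $0\le i\le2\ell$ and $|\alpha|\le q$.

For each lattice point $c$, split $\{b:c\in Z_b\}$ into as few sets $S$ of size at most $\ell$ as possible. This gives the stated number of pairs $(S,c)$. Let $L_{S,b}$, for $b\in S$, be the Lagrange interpolation polynomials on the nodes $S$. Give $(S,c)$ the score
$$\sum_{b\in S}L_{S,b}(\xi(x))\,f_{b,c}(x)\;-\;T\prod_{b\in S}(\xi(x)-b)^2 .$$
On a box $b\in S$, this equals $f_{b,c}$. On every other box the product is at least 1. For large $T$, the winner on box $b$ therefore has $b\in S$. These codewords supply exactly the scores $f_{b,c}$ with $c\in Z_b$.

(c) Let $\phi_w(x)=P_{\xi(x)}(x)$, with the coefficients of the $P_b$ as parameters. This family is linear in $m\nu\delta^{-d}$ parameters. Use the codebook $\bigcup_bZ_b$. ∎

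Taylor polynomials of degree $q$ satisfy (3) when $\delta\le\epsilon^{1/s}$. For growing degree we use Jackson's theorem [15]: a function of bounded $s$-Hölder norm on the unit cube is uniformly within $O(r^{-s})$ of a polynomial of degree $r$. Applied to the rescaled Taylor remainder on a box, it gives error $O((\delta/r)^s)$ for $r\ge q$. For $r<q$, the Taylor polynomial of degree $r$ gives error $O(\delta^{r+1})$. In both cases, (3) can be met with degree $r$ whenever $\delta\le r\epsilon^{1/s'}$.

### B. Learning from Labeled Data

Put
$$h=1/\lceil N^{1/(2s+d)}\rceil,\qquad\gamma=h^{s-1}, \tag{4}$$
so that $\gamma^n\asymp N^{-\beta}$. Appendix A provides an estimate $g\in\mathcal H$, taking finitely many values, whose error $e=\eta-g$ satisfies
$$\mathbb E\int|e|^2\lesssim h^{2s},\qquad \mathbb E\sum_Q h^d\operatorname{Lip}_Q(e)^2\lesssim\gamma^2. \tag{5}$$
Here $Q$ runs over the grid cubes of side $h$, and $\operatorname{Lip}_Q$ is the Lipschitz constant on $Q$. When $N=\infty$, take $g=\eta$ and $h=0$.

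We now prove the upper bounds in Theorems 2 and 3. Let $\epsilon^2$ be $H$ times the claimed bound, where $H$ is a large constant. If $\epsilon>1$, one cell suffices. Otherwise define
$$\delta_0=\epsilon^{1/s}\ \text{ for Theorem 2},\qquad \delta_0=\min\{1,r\epsilon^{1/s'}\}\ \text{ for Theorem 3}.$$
Then $\delta_0\ge\epsilon$, and (3) can be met for every $\delta\le\delta_0$.

*Case 1: $\epsilon\ge h^s$.* Take $\delta=1/\lceil1/\delta_0\rceil$ and apply Lemma 2 to $g$.

- For Theorem 3, part (a) uses $O(\epsilon^{-m}+r^{-n}\epsilon^{-d_{s'}})$ codewords.
- For Theorem 2 with $A=(Cp)^{-2/d_s}$, take the largest $\ell$ with $(2\ell+1)\nu+1\le p$. Then $\ell\asymp p$, and part (b) uses $O(\epsilon^{-m}+\epsilon^{-d_s}/p)$ codewords.
- For Theorem 2 with $A=W^{-2s/d}$, part (c) uses $O(\epsilon^{-m})$ codewords and a family of size $O(\epsilon^{-d/s})$.

For large $H$, these quantities fit within the budgets $C$ and $W$. Unused embedding coordinates are set to zero. By Lemma 1 and (5), the expected loss is $O(\epsilon^2+h^{2s})=O(\epsilon^2)$.

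*Case 2: $\epsilon<h^s$.* The minimum in (2) must be attained by its second entry, so
$$\gamma^n\epsilon^{-d}\lesssim H^{-d/2}C.$$
Let $\delta_1=\min\{\delta_0,\epsilon/\gamma\}$, which lies in $[\epsilon,h]$. Take $\delta=h/\lceil h/\delta_1\rceil$, so that each box lies in one cube $Q$.

For Theorem 3, use Lemma 2(a). It needs $O(\delta_0^{-n}\epsilon^{-m}+\gamma^n\epsilon^{-d})$ codewords. For Theorem 2, we have $\epsilon/\gamma\le\delta_0$, and Lemma 2(b) with $\ell=1$ needs $O(\gamma^n\epsilon^{-d})$ codewords. Both counts are at most $C$ for large $H$.

Each codeword now belongs to a single box. In Lemma 1, assign to $(b,c)$ the vector $c+e(x_b)$. This vector is used only in the analysis, so the learner need not know it. For $x\in b\subset Q$ outside the exceptional set,
$$|\eta(x)-c-e(x_b)|\le|g(x)-c|+|e(x)-e(x_b)|\lesssim\epsilon+\delta\operatorname{Lip}_Q(e).$$
The exceptional set contributes $O(\epsilon^2)$. By (5), the expected loss is $O(\epsilon^2+\delta^2\gamma^2)=O(\epsilon^2)$.

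This proves both upper bounds. Taking $W$ large gives the upper bound in Theorem 1. The bound for convex cells follows from $R_{\rm cvx}\le R_1$ and $d_2=(d+m)/2$. Substituting the stated values of $p$ and $r$ gives the sufficiency statements in Theorem 4.

## V. Lower Bounds

In this section $X$ is uniform. Write $x=(u,v)$ with $u\in[0,1]^m$ and $v\in[0,1]^n$. Other vectors in $\mathbb R^d$ are split in the same way, as in $b=(b',b'')$. Let $e_1$ be the first coordinate vector of $\mathbb R^m$. Fix a smooth function $\psi$ supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$.

All our posteriors have the form
$$\eta=\tfrac1{m+1}(1,\dots,1)+\kappa\zeta,$$
where $\zeta$ has $s$-Hölder norm $O(1)$. For a small constant $\kappa>0$, the resulting distributions belong to $\mathcal P_s$. By Lemma 1, the loss is then comparable to $\min_c\int|\zeta-c_K|^2$.

### A. Unrestricted Quantizers

Take $\zeta(x)=u$. The points for which $u$ is within $\tau$ of one of $C$ vectors have volume $O(C\tau^m)$. Choosing $\tau$ to be a small multiple of $C^{-1/m}$ gives $R_{\rm all}\gtrsim C^{-2/m}$.

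For the sampling term, take $h,\gamma$ from (4) and index the grid cubes by $b\in\{0,\dots,1/h-1\}^d$. Draw independent uniform vectors $\sigma_b\in\{\pm1\}^n$, and put
$$\zeta(x)=u+h^se_1\sum_b\psi(x/h-b)\,\langle\sigma_b,\ v/h-b''\rangle .$$
The likelihood factors over cubes, so the $\sigma_b$ remain independent given the data.

Deleting the term of one cube changes the distribution of the sample by relative entropy $O(\kappa^2Nh^{d+2s})=O(\kappa^2)$. Hence
$$I(\sigma_b;\text{data})\le I(\sigma_b;\text{data}\mid\text{all other signs})\lesssim\kappa^2.$$
Call a cube *uncertain* if every value of $\sigma_b$ has conditional probability at least $2^{-n-1}$ given the data. For small $\kappa$, Pinsker's and Markov's inequalities show that each cube is uncertain with probability at least $3/4$. With probability at least $1/2$, at least half of the cubes are therefore uncertain.

Condition on such data and on the learner's randomness, so that the partition is fixed. Let $G$ be the union of the central parts $h(b+[1/4,3/4]^d)$ of the uncertain cubes. Its volume satisfies $|G|\ge2^{-d-1}$.

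For $x,\tilde x\in G$, let $\rho(x,\tilde x)$ be the conditional expectation of $|\zeta(x)-\zeta(\tilde x)|^2$. At most two vectors $\sigma_b$ are involved, so $\rho$ is at least a quarter of the expectation under uniform signs. Thus
$$\rho(x,\tilde x)\ge\begin{cases}\frac14\big(|u-\tilde u|^2+\gamma^2|v-\tilde v|^2\big)&\text{in the same cube},\\[2pt] h^{2s}/32&\text{in different cubes}.\end{cases}$$

Let $\tau$ be a small multiple of $\min\{h^s,(\gamma^n/C)^{1/d}\}$. For every $x\in G$,
$$|\{\tilde x\in G:\rho(x,\tilde x)<\tau^2\}|\le O\big(\tau^m(\tau/\gamma)^n\big)\le\frac{|G|}{4C}. \tag{6}$$

Let $G_k$ be the part of cell $k$ in $G$. The sets with $|G_k|\ge|G|/(2C)$ cover at least half of $G$. For each of them,
$$\min_c\int_{G_k}|\zeta-c|^2=\frac1{2|G_k|}\int_{G_k}\int_{G_k}|\zeta(x)-\zeta(\tilde x)|^2\,dx\,d\tilde x,$$
and by (6) this has conditional expectation at least $|G_k|\tau^2/4$.

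Summing over $k$ shows that the Bayes risk is $\gtrsim\tau^2$, which is comparable to the second term of $U$. This proves Theorem 1, and it gives the term $U$ in every other lower bound.

### B. Encoders with Few Parameters per Codeword

A *slice* is a subset of the cube on which $u$ is constant. The next proposition says that the codewords serving a single slice must have enough parameters to describe the posterior along it.

**Proposition 1.** *There is a constant $c_0>0$ with the following property. Let $J\ge4$ be an integer and $M=\lfloor64CJ^{-sm}\rfloor$. Suppose that every distribution in $\mathcal P_s$ has an encoder in $\mathcal Q$ with loss at most $c_0J^{-2s}$. Then $M\ge1$, and the following hold.*

*(i) If $\mathcal Q$ consists of score encoders over a space whose restriction to each slice has dimension at most $p_*$, where $p_*\ge1$, then*
$$J^n\lesssim Mp_*\log(2M).$$

*(ii) If $\mathcal Q$ consists of nearest-neighbor encoders for a family of size $W$ with values in $\mathbb R^p$, then*
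$$J^d\lesssim(W+J^mMp)\log(2JMW).$$

*Proof.* Put $a=J^{-s}/2$ and $B=J^d$. For $\sigma\in\{0,1\}^B$, indexed by $b\in\{0,\dots,J-1\}^d$, let
$$\zeta_\sigma(x)=u+ae_1\sum_b\sigma_b\,\psi(Jx-b).$$
If $c_0$ is small, we can fix for each $\sigma$ an encoder $K\in\mathcal Q$ and vectors $c_k$ such that
$$\int|\zeta_\sigma-c_K|^2\le2^{-d-7}a^2. \tag{7}$$

*Step 1: a shifted grid.* Draw $\omega$ uniformly from $[1/4,3/4]^d$, and consider the test points $t_b=(b+\omega)/J$. They lie on $J^m$ slices, indexed by $b'$, and
$$\zeta_\sigma(t_b)=(b'+\omega')/J+a\sigma_be_1. \tag{8}$$
Call $t_b$ *accurate* if $|\zeta_\sigma(t_b)-c_{K(t_b)}|<a/2$. A uniformly chosen test point has density at most $2^d$. By (7), the expected fraction of inaccurate points is at most $1/32$.

*Step 2: most codewords are irrelevant.* Consider the open balls of radius $a/2$ centered at
$$(j+\omega')/J+a\,i\,e_1,\qquad j\in\mathbb Z^m,\ i\in\{0,1\}.$$
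They are disjoint, because $a\le1/(2J)$. If $c_k$ lies in ball $(j,i)$, say that codeword $k$ is *attached* to slice $j$ with *tag* $i$.

A given codeword is attached only if $\omega'$ lies within $aJ/2$ of one of two given points modulo $\mathbb Z^m$. This has probability at most
$$2\cdot2^m(aJ)^m=2J^{m-sm}.$$
By Markov's inequality, with probability at least $1/2$ both of the following hold:

- at most $B/8$ test points are inaccurate;
- at most $8CJ^{m-sm}$ codewords are attached.

Averaging over $\sigma$, we can fix one $\omega$ for which both statements hold for at least half of all $\sigma$.

*Step 3: a short description of $\sigma$.* Take such a $\sigma$. At most one eighth of the slices have more than $M$ attached codewords. Call the remaining slices *light*. At least $3B/4$ test points are accurate and lie on light slices.

By (8), the winner at an accurate point $t_b$ is attached to slice $b'$ and has tag $\sigma_b$. In particular, $M\ge1$. This codeword still wins at $t_b$ if we delete all codewords not attached to that slice.

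Define a *short labeling* of the test grid as follows. For each slice, choose an ordered list of $M$ codewords with binary tags. Label each test point with the tag of the winner in the list of its slice. In case (ii), all slices use a common parameter $w$.

On light slices, use the attached codewords in their original order, repeating the last one as needed. On the other slices, and on slices with no attached codeword, use any list. The resulting short labeling differs from $\sigma$ in at most $B/4$ places.

*Step 4: counting.* A Hamming ball of radius $B/4$ contains at most $2^{0.82B}$ vectors. There are thus at least $2^{0.18B-1}$ short labelings. Since $B\ge16$, the logarithm of their number is $\gtrsim B$. Appendix B shows that this forces (i) and (ii). ∎

We now deduce the remaining logarithmic bounds. Recall that $sd_s=sm+n$.

*Theorem 3.* Polynomials of degree at most $r$, restricted to a slice, form a space of dimension $p_*=\binom{n+r}{n}\asymp r^n$. Conclusion (i) implies $J^{sd_s}\lesssim Cr^n\log C$. This fails for
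$$J=\big\lceil H(Cr^n\log C)^{1/(sd_s)}\big\rceil$$
when $H$ is a large constant. For some distribution, every encoder therefore loses more than $c_0J^{-2s}\asymp(Cr^n\log C)^{-2/d_s}$.

*Theorem 2.* We may assume $p\le C^{n/(sm)}$ and $W\le C^{d/(sm)}$, since otherwise $A\le C^{-2/m}\le U$. Take
$$J=\Big\lceil H\max\big\{(Cp\log C)^{1/(sd_s)},\,(W\log C)^{1/d}\big\}\Big\rceil .$$
If the hypothesis of Proposition 1 held, we would have $J^mMp\le64CpJ^{d-sd_s}$ and $\log(2JMW)\lesssim\log C+\log H$. The right side of (ii) would be $O(H^{-d}\log H)\,J^d$, which is impossible for large $H$. Hence, for every family, the loss is
$$\gtrsim J^{-2s}\gtrsim(\log C)^{-2s/d}A,$$
where we used $sd_s\ge d$.

*Theorem 4.* Suppose the worst-case loss is at most $\kappa_1C^{-2/m}$. For large $C$, the hypothesis of Proposition 1 holds with $J$ of order $C^{1/(sm)}$. Then $M$ is bounded in terms of $\kappa_1$, and (i) gives $p_*=\Omega(C^{n/(sm)})$. Take $p_*=p+1$ for embeddings and $p_*\asymp r^n$ for polynomials.

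### C. Convex Cells

Take $\zeta(x)=u+|v|^2e_1$. Let $V$ be a convex cell of positive volume, and let $\tau^2$ be the average of $|\zeta-c|^2$ over $V$.

By John's theorem, an affine change of variables places the closure of $V$ between concentric balls of radii 1 and $d$. All norms on quadratic polynomials are equivalent, so $|\zeta-c|\lesssim\tau$ throughout $V$. For $x,\tilde x\in V$, the midpoint is also in $V$, and hence
$$\tfrac12|v-\tilde v|^2=\zeta_1(x)+\zeta_1(\tilde x)-2\zeta_1\big(\tfrac{x+\tilde x}2\big)\lesssim\tau .$$

The projection of $V$ onto the $v$ coordinates therefore has diameter $O(\sqrt\tau)$. For fixed $v$, the possible values of $u$ lie in a ball of radius $O(\tau)$. It follows that $|V|\lesssim\tau^{(d+m)/2}$.

Cells of volume at least $1/(2C)$ cover half of the cube, and on each of them $\tau^2\gtrsim C^{-4/(d+m)}$. Thus $R_{\rm cvx}\gtrsim C^{-4/(d+m)}$, which completes the proof of Theorem 3.

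## VI. Application: Adding a Distortion Constraint

It was observed in [12] that a supervised codebook can have low Euclidean distortion at little cost in classification accuracy. Our bounds show how far this goes for polynomial scores.

**Corollary 1.** *Let $r\ge\max\{1,s-1\}$ and $0<\epsilon\le\Delta$, with $\Delta$ below a small constant. Let $C^*$ be the least $C$ such that every distribution in $\mathcal P_s$ has a score encoder of degree $r$ with*
$$\Lambda(K)\le\epsilon^2,\qquad\mathbb E\big|X-\mathbb E[X\mid K]\big|^2\le\Delta^2 .$$
*Put $T=\epsilon^{-m}\min\{\Delta,r\epsilon^{1/s}\}^{-n}$. Then $T/\log(1/\epsilon)\lesssim C^*\lesssim T$.*

*Proof.* For the upper bound, reduce $\epsilon$ and $\Delta$ by the same constant factor. Apply Lemma 2(a) with $g=\eta$ and $\delta\asymp\min\{\Delta,r\epsilon^{1/s}\}$. Reconstructing $X$ by the center of the box gives distortion $O(\delta^2)$.

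For the lower bound, take $\zeta(x)=u$. By Markov's inequality, half of the cube lies within $O(\epsilon)$ in $u$ and $O(\Delta)$ in $v$ of one of $C^*$ points. So $C^*\gtrsim\epsilon^{-m}\Delta^{-n}$. Theorem 3 with $N=\infty$ gives $C^*r^n\log C^*\gtrsim\epsilon^{-d_s}$, and the upper bound gives $\log C^*\lesssim\log(1/\epsilon)$. ∎

Up to the logarithm, reconstruction of the features to accuracy $r\epsilon^{1/s}$ thus requires no additional codewords.

## VII. Discussion

We have characterized the worst-case information loss for smooth posteriors bounded away from zero, in terms of four resources. The exponent $d_s$ appears for two separate reasons. Geometrically, a fixed encoder class of bounded dimension must describe each of about $\epsilon^{-m}$ level sets separately, at a cost of about $\epsilon^{-n/s}$ codewords each. Statistically, when the posterior is known only to accuracy $\epsilon$, even an unrestricted quantizer needs about $\epsilon^{-d_s}$ cells before its loss falls well below $\epsilon^2$.

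Some questions are not settled here. Theorems 2 and 3 have a logarithmic gap. For $2\le r<s-1$, the exponents in Theorem 3 differ, so we do not determine whether Gauss mixture quantizers can exploit smoothness beyond $s=3$. Our affine construction uses offsets, so only the lower bounds apply to plain Voronoi cells in the original feature space. Finally, we have counted real parameters without controlling numerical precision or training time. It would be useful to know which terms of (1) can be attained by alternating minimization.

## Appendix A. Estimating the Posterior and Its Slope

We prove (5). By the entropy bound of Kolmogorov and Tikhomirov [5], $\mathcal H$ contains a uniform $h^s$-net $\mathcal G$ with $\log|\mathcal G|\lesssim h^{-d}$. Let $Z\in\{0,1\}^m$ be the indicator vector of the label, so that $\mathbb E[Z\mid X]=\eta(X)$. Choose $g\in\mathcal G$ to minimize the empirical mean of $|Z-g(X)|^2$.

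For $f\in\mathcal G$, put $\xi_f=|Z-f(X)|^2-|Z-\eta(X)|^2$. This variable is bounded, its mean is $\mathbb E|f(X)-\eta(X)|^2$, and $\mathbb E\xi_f^2\lesssim\mathbb E\xi_f$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ all the empirical means $\bar\xi_f$ satisfy
$$|\bar\xi_f-\mathbb E\xi_f|\le\tfrac12\mathbb E\xi_f+O\big((h^{-d}+t)/N\big).$$
Compare $g$ with a net point within $h^s$ of $\eta$, and integrate over $t$. Since $h^{-d}/N\asymp h^{2s}$ and the density of $X$ is at least $1/2$, the first bound in (5) follows.

For the second bound, let $T_Q$ be the Taylor polynomial of degree $q$ of $e=\eta-g$ at the center of $Q$. Since $\eta,g\in\mathcal H$, we have $|e-T_Q|\lesssim h^s$ on $Q$ and $\operatorname{Lip}_Q(e-T_Q)\lesssim h^{s-1}$. Equivalence of norms on polynomials of degree $q$, after rescaling, gives
$$\operatorname{Lip}_Q(T_Q)^2\lesssim h^{-2-d}\int_Q|T_Q|^2 .$$
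Therefore
$$\sum_Qh^d\operatorname{Lip}_Q(e)^2\lesssim h^{-2}\int|e|^2+h^{2s-2}.$$
Taking expectations completes the proof.

## Appendix B. Counting Short Labelings

We use Warren's theorem [17] in the form given in [7]. If $L\ge V$, then $L$ polynomials of degree at most $k\ge1$ in $V$ real variables realize at most $(8ekL/V)^V$ sign vectors in $\{-,0,+\}^L$. For related counts for prototype classifiers, see [8].

A short labeling is determined by $J^mM$ tags and by the signs of $BM^2$ pairwise comparisons at the test points.

*Case (i).* The scores in each list matter only through their restrictions to one slice. The comparisons are therefore linear in $V=J^mMp_*$ variables. If $B\le V$, conclusion (i) already holds. Otherwise there are at most $2^V(8eBM^2/V)^V$ short labelings, and Step 4 gives
$$B/V\lesssim1+\log(B/V)+\log M .$$
Hence $B/V\lesssim\log(2M)$. Since $B/V=J^n/(Mp_*)$, this is (i).

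*Case (ii).* The parameter $w$ and the codewords make up $V=W+J^mMp$ variables. Again we may assume $B>V$. The space of $w$ splits into at most $(2BW)^W$ sets. On each of them, every comparison
$$|\phi_w(t_b)-z|^2-|\phi_w(t_b)-\tilde z|^2=2\langle\phi_w(t_b),\tilde z-z\rangle+|z|^2-|\tilde z|^2$$
is a polynomial of degree at most $W+1$. The number of short labelings is thus at most
$$2^V(2BW)^W\big(8e(W+1)BM^2\big)^V .$$
Step 4 gives $B\lesssim V\log(2JMW)$, which is (ii).

## References

[1] A. Aiyer, K. Pyun, Y. Huang, D.B. O'Brien and R.M. Gray. Lloyd clustering of Gauss mixture models for image compression and classification. *Signal Processing: Image Commun.* 20:459–485 (2005).

[2] P.L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learning Res.* 20(63):1–17 (2019).

[3] O. Davydov. Approximation by piecewise constants on convex partitions. *J. Approx. Theory* 164:346–352 (2012).

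[4] O. Davydov, O. Kozynenko and D. Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005 (2019).

[5] A.N. Kolmogorov and V.M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2):3–86 (1959).

[6] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7:225–232 (1963).

[7] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18:131–148 (1995).

[8] I.A.D. Gunn and L.I. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv preprint (2019).

[9] R.M. Gray and D.L. Neuhoff. Quantization. *IEEE Trans. Inform. Theory* 44(6):2325–2383 (1998).

[10] R. Gupta and A.O. Hero. High-rate vector quantization for detection. *IEEE Trans. Inform. Theory* 49(8):1951–1969 (2003).

[11] A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inform. Theory* 65(2):917–934 (2019).

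[12] S. Lazebnik and M. Raginsky. Supervised learning of quantizer codebooks by information loss minimization. *IEEE Trans. Pattern Analysis Mach. Intel.* 31(7):1294–1309 (2009).

[13] M.A. Lexa. Quantization via empirical divergence maximization. arXiv:1111.1738 (2012).

[14] C.J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10(4):1040–1053 (1982).

[15] A.F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, Oxford, 1963.

[16] J. Villard and P. Bianchi. High-rate vector quantization for the Neyman–Pearson detection of correlated processes. *IEEE Trans. Inform. Theory* 57(8) (2011); arXiv:1004.5529.

[17] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133:167–178 (1968).

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94:103–114 (2017).
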